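# The Price of a Fixed-Feature Category Filter in Bi-level Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-level contextual bandit scores categories of arms, opens the highest-scoring ones, and pulls one of their arms. Qi et al. analyze such a method in the regime where the category networks behave like linear models over fixed features. We determine what this restriction costs when arm rewards are linear in dimension $d$ and each category holds a fixed number $k\ge2$ of arms. Suppose that $\log T\le d\le T^{1/4}$, that the number of features lies between $T$ and a fixed power of $T$, and that the environment sees the current scoring rule before offering categories. Then the minimax regret, optimized over all feature maps, is
$$\Theta\!\left(\frac{T}{\log T\,\log\log T}\right).$$
The lower bound holds even if the reward function is known, whereas an unrestricted score achieves $O(d\sqrt T\log T)$. The cause is a tight ranking bound: for $\log N\le d\le\sqrt N$, the smallest reward gap that $N$ features can always resolve is $\Theta(1/(\log N\log\log N))$. For i.i.d. rounds and $d\ge\log T$, we also prove a $T/\mathrm{polylog}(T)$ lower bound for kernel scores of polynomial norm that fit the category reward to a small constant mean squared error.

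## 1 Introduction

Recommender systems often discard most of their items before running an expensive model on the rest. H₂N-Bandit, proposed by Qi et al., builds this practice into a neural contextual bandit. The reward of a category is defined as that of its best arm. Two networks score a representation of each category, and only the top $B$ categories reach the arm-level model.

Theorem 5.1 of Qi et al. bounds the regret by the usual neural bandit term plus $O(\sqrt{T\log(1/\delta)}+\sqrt{T\xi_R})$. Here $\xi_R$ is the best regression loss of the category networks near their initialization, and it is left unbounded. One might hope to make the filter nearly free through a richer representation, a wider network, or a better training loss. The filter only has to order the categories, so it need not even predict their rewards.

We show that none of these changes suffices while the score is linear in polynomially many fixed features. The obstruction appears with two arms per category. The maximum of two linear rewards has a corner at every reward level. A smooth score can respect all these corners only if its scale changes geometrically from level to level, and a small feature space cannot support such growth. Our contributions are as follows.

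**Tight Ranking Bound.** Fix the category size $k\ge2$ and let $\log N\le d\le\sqrt N$. The best gap resolved by $N$ features is $\Theta(1/(\log N\log\log N))$. The lower bound allows arbitrary features, unbounded weights and exact comparisons. The same rate holds for kernels with margin $1/N$. The upper bound gains a factor $\log\log N$ over the usual estimate for log-sum-exp pooling.

**Minimax Regret.** Against an adaptive environment, with $\log T\le d\le T^{1/4}$ and $T\le N\le\mathrm{poly}(T)$, the minimax regret is $\Theta(T/(\log T\log\log T))$. This holds even if the filter discards just one category per round.

**I.I.D. Rounds.** For $d\ge\log T$, a $T/\mathrm{polylog}(T)$ lower bound holds without adaptivity for kernel scores of polynomial norm that roughly fit the category reward. It also covers scores that are uniformly close to such kernel scores.

## 2 Related Works

Arm hierarchies have been used in bandits by Sen et al. (2021) and Hong et al. (2022), and Hron et al. (2021) study how the stages of a two-stage recommender interact. Yehudai & Shamir (2019) and Kamath et al. (2020) show that fixed features cannot efficiently approximate a single ReLU in squared loss. Such results leave ranking open, since a ranking score may apply any increasing transformation to the reward.

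The closest results concern single-vector retrieval. Jayaram (2026) proves that approximating the maximum of $k\ge\zeta^{-2}$ inner products to error $\zeta$ needs dimension $(\zeta^2k)^{\Omega(1/\zeta)}$, and Jayaram et al. (2026) improve the exponent for large $k$. Jayaram also gives a randomized power-sum embedding that preserves order in dimension $k^{O(\log(1/\zeta)/\zeta)}$. Agarwal et al. (2026) prove a ranking lower bound using many vectors per query and per document, and show that Jayaram's hard instance is easy to rank. In this language, we use one query vector and two document vectors. For $d=\lceil1/\zeta\rceil$, we show that the optimal dimension for ranking is $\exp(\Theta(1/(\zeta\log(1/\zeta))))$.

Comparing a two-arm category with one threshold amounts to intersecting two halfspaces, and Bun & Juvekar (2026) show that intersection does not preserve small sign-rank. With gap $\zeta$, however, degree $O(\log(1/\zeta))$ suffices for one threshold (Beigel et al., 1995). A single threshold therefore cannot give a lower bound beyond $d^{O(\log(1/\zeta))}$. Our proof uses all reward levels together.

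Several ingredients have precedents. Forcing growth across levels goes back to Beigel (1994), and averaging a matrix into a smooth univariate function is in the spirit of Razborov (2003). The factor $\log\log N$ comes from polynomial approximation with weight $e^{-|x|}$, whose logarithmic rate is known (Freud et al., 1978; Lubinsky, 2006; Bizeul & Klartag, 2025). We prove the versions that we need.

## 3 Problem Definition

Arms and the parameter $\theta$ lie in the unit ball of $\mathbb R^d$. Pulling $x$ returns $\theta\cdot x$ plus conditionally 1-sub-Gaussian noise. A category $X$ is a list of $k\ge2$ arms, and shorter lists are padded by repetition. Its reward is $h_\theta(X)=\max_{x\in X}\theta\cdot x$.

**Protocol.** The learner first fixes a *feature map* $\phi$, which is any Borel map from categories to a separable Hilbert space. In round $t$ it commits to a score $\langle w_t,\phi(\cdot)\rangle$. The environment then offers $|\mathcal C|$ categories. The $B$ highest-scoring ones are opened, where $1\le B<|\mathcal C|$ and ties favor smaller indices. The learner pulls any arm $x_t$ in an opened category. An *adaptive* environment may use $\theta$, $\phi$ and $w_t$.

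**Learning Objective.** With $X_t^*$ the best category offered in round $t$, the regret is
$$R(T)=\sum_{t\le T}\big(h_\theta(X_t^*)-\theta\cdot x_t\big).$$

**Definition 1** (Budgets and ranking).

- The map $\phi$ has *dimension budget* $N$ if it takes values in $\mathbb R^N$. It *ranks $\theta$ at gap $\zeta$* if some $w$ satisfies $\langle w,\phi(X)-\phi(X')\rangle>0$ whenever $h_\theta(X)\ge h_\theta(X')+\zeta$.
- Under the *norm budget* $N$, the dimension is unrestricted. We require instead that $\|\phi\|\le1$, that $\|w\|\le N$, and that these score differences are at least 1.

**Remark 1** (Relation to H₂N-Bandit). Linearize the category score of Qi et al. at its initial weights. The result has the form above, with $\phi$ consisting of the initial output and gradient. This is true for every category representation, and $N$ is polynomial in $T$ whenever the network size is. Their normalization is obtained by sending $x$ to $(x,\sqrt{1-\|x\|^2},1)/\sqrt2$ and using the reward $(1+\theta\cdot x)/2$, which halves all gaps.

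**Notation.** Let $L(N)=\log N\log\log N$. The constants $c$ and $N_0$ are positive and absolute, and $c_k,C_k$ depend only on $k$. The values of $c,c_k,C_k$ may change between occurrences. The unit sphere $\mathbb S\subset\mathbb R^{d-1}$ carries the uniform probability measure $\sigma$.

## 4 Proposed Constructions

### 4.1 Hard Instances

Let $d\ge8$, and let $J\ge100$ be the least integer with $J/\log J>4000\log N$. Then $J=O(L(N))$. Choose $N_0\ge e^8$ so that $N\ge2048J$ for all $N\ge N_0$. Put
$$\tau=\frac{N^{-64/d}}8,\qquad \eta=\frac{\tau^2}{8J}=\frac{N^{-128/d}}{512J},\qquad M=\Big\lceil\frac{1-3\tau}\eta\Big\rceil,$$
and let $I=\{j\in\mathbb Z:|j|\le M+3J\}$. These choices give $M\eta\ge5/8$, $(M+3J)\eta\le1-2\tau$ and $|I|\le2/\eta$.

For $z\in\mathbb S$, let $\theta_z=(1,z)/\sqrt2$ and $H_z=2h_{\theta_z}$. Write $[u,v]$ for the arm $(u,v)/\sqrt2$, whose doubled reward is $u+z\cdot v$. For $j\in I$ and $v\in\mathbb S$, the *test categories* are
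$$Y_j=\{[j\eta,0]\},\qquad X_{j,v}=\{[j\eta,\tau v],\,[j\eta,-\tau v]\}.$$
Their values are $H_z(Y_j)=j\eta$ and $H_z(X_{j,v})=j\eta+\tau|z\cdot v|$. All of these lie in $[-1+\tau,1-\tau]$.

For real $|y|\le J$, let $\pi_{z,j,y}$ be the following law of $X_{j,v}$. Draw $\xi$ uniformly from $[-\frac12,\frac12]$, and then draw $v$ uniformly subject to $z\cdot v=\eta(y+\xi)/\tau$. Under this law,
$$|H_z(X)-\eta(j+|y|)|\le\eta/2.\tag{1}$$

For i.i.d. rounds we use the equal mixture $\mu_z$ of four distributions:

- the point mass at $Y_M$;
- the point mass at $Y_{-M}$;
- the uniform law on $\{Y_j:j\in I\}$;
- the law of $X_{j,v}$, where $j$ is uniform in $I$, the quantity $\tau z\cdot v/\eta$ is uniform in $[-J-\frac12,J+\frac12]$, and $v$ is otherwise uniform.

### 4.2 A Matching Learner

Take $n=\lfloor c_k\log T\rfloor$ in Lemma D.2(ii). This gives numbers $\rho\le T^{1/4}$ and $\zeta=\Theta_k(1/L(T))$, and scores $S_\theta$ that are linear in at most $d\rho$ common features. They satisfy $|S_\theta|\le\rho$ and
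$$h_\theta(X)\ge h_\theta(X')+\zeta\ \Longrightarrow\ S_\theta(X)\ge S_\theta(X')+1.\tag{2}$$
Append the $d^2$ features $\sum_{x\in X}xx^\top$, and set
$$\beta=1+\sqrt{2\log T+d\log(1+T)},\qquad\lambda=(2\rho+1)\beta^2/\zeta^2.$$

**Algorithm 1.** In each round $t$:

1. Let $V_t=\mathbf I+\sum_{s<t}x_sx_s^\top$. Let $\hat\theta$ be the ridge estimate, projected onto the unit ball in the $V_t$-norm.
2. Commit to the score $S_{\hat\theta}+\lambda U$, where $U(X)=\sum_{x\in X}x^\top V_t^{-1}x$.
3. Let $X_t$ be the top category. If $\lambda U(X_t)\ge1/2$, pull its arm with the largest $x^\top V_t^{-1}x$. Otherwise pull its arm with the largest $\hat\theta\cdot x$.

## 5 Theoretical Analysis

### 5.1 Regret Analysis

**Theorem 5.1.** *Consider dimension budget $N$, an adaptive environment, and any $1\le B<|\mathcal C|$.*

*(a) Let $d\ge8$ and $N\ge N_0$. For every feature map, with probability at least $1-1/N$ over $z\sim\sigma$, the environment can force*
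$$R(T)\ge c\,T\,N^{-128/d}/L(N)$$
*on $\theta_z$, even if the learner knows $z$.*

*(b) Fix $k\ge2$ and $a\ge1$. For large $T$, $\log T\le d\le T^{1/4}$ and $T\le N\le T^a$, the minimax expected regret is $\Theta_{k,a}(T/L(T))$. Algorithm 1 attains this rate.*

Appendix A contains the proof. The prior in (a) does not depend on $\phi$, so random initialization does not help. For fixed $d\ge8$, part (a) shows that regret $\tilde O(\sqrt T)$ needs $T^{\Omega(d)}$ features. By contrast, scoring a category by its largest linear UCB gives regret $O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011).

There is no contradiction with Theorem 5.1 of Qi et al., whose right-hand side contains data-dependent quantities. Our result limits how small any valid bound for the linearized filter can be.

### 5.2 Category-level Ranking Analysis

**Theorem 5.2.** *Let $k\ge2$, $d\ge8$ and $N\ge N_0$. Under either budget, for every $\phi$, the points $z$ for which $\phi$ ranks $\theta_z$ at gap*
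$$\eta/8\ \ge\ c\,N^{-128/d}/L(N)$$
*lie in a set of measure at most $1/N$.*

**Theorem 5.3.** *For all $k$, all $d$ and $N\ge C_k$, some map with norm budget $N$ ranks every $\theta$ at gap $C_k/L(N)$. If also $N\ge d^2$, some map with dimension budget $N$ ranks every $\theta$ at gap $C_kN^{-1/(2d)}/L(N)$.*

The proofs are in Appendices B and D. For fixed $k$ and $\log N\le d\le\sqrt N$, the two bounds match up to a constant factor. For smaller $d\ge8$, the dimension bounds match up to the constant in the exponent.

### 5.3 Analysis for I.I.D. Rounds

Suppose now that each round draws $X,X'$ independently from $\mu_z$ and offers $X$ together with $|\mathcal C|-1$ copies of $X'$. This law depends on $\theta_z$ and on the budget $N$, but not on the learner.

**Theorem 5.4.** *Let $d\ge8$, $N\ge N_0$ and $\|\phi\|\le1$. The following holds for all $z$ outside a set of measure $1/N$. Suppose that in some round the learner commits to a measurable score $S$ such that*

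1. *$\sup_X|S(X)-\langle w,\phi(X)\rangle|\le\eta/256$ for some $\|w\|\le N$, and*
2. *$\mathbb E_{\mu_z}(S-h_{\theta_z})^2\le2^{-14}$.*

*Then the expected regret of that round is at least $\eta^{10}/4$.*

Appendix C contains the proof. For $d\ge\log T$ and $N\le T^a$, the bound is $\Omega_a(\log^{-11}T)$ per round. In this range, condition 1 tolerates a linearization error of order $1/L(T)$, which is far larger than any inverse power of $T$. Condition 2 asks only for constant accuracy in regression.

## 6 Conclusion

For linear rewards, bounded categories and an adaptive environment, a filter with polynomially many fixed features has minimax regret $\Theta(T/(\log T\log\log T))$ in the stated range of dimensions. Networks that learn their features escape this representational obstruction, since $\max(u,v)=u+\mathrm{ReLU}(v-u)$.

Our constants are not optimized, and the results say nothing about the scale of the experiments of Qi et al. We leave open the optimal dependence on $k$, and the case of i.i.d. rounds without the two conditions of Theorem 5.4.

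## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: an exponential separation. arXiv:2608.21494, 2026.
- K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- R. Beigel. Perceptrons, PP, and the polynomial hierarchy. Computational Complexity, 1994.
- R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. JCSS, 1995.
- P. Bizeul, B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448, 2025.
- M. Bun, M. Juvekar. UPP$^{cc}$ is not closed under intersection. arXiv:2610.37634, 2026.
- G. Freud, A. Giroux, Q. Rahman. Sur l'approximation polynomiale avec poids $\exp(-|x|)$. Canad. J. Math., 1978.
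- J. Hong et al. Deep hierarchy in bandits. ICML, 2022.
- J. Hron, K. Krauth, M. Jordan, N. Kilbertus. On component interactions in two-stage recommender systems. NeurIPS, 2021.
- R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.
- R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough. COLT, 2020.
- D. Lubinsky. Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\mathbb R$. Israel J. Math., 2006.
- Y. Qi et al. Bi-level hierarchical neural contextual bandits for online recommendation. OpenReview k3XsA75SGv.
- A. Razborov. Quantum communication complexity of symmetric predicates. Izv. Math., 2003.
- R. Sen et al. Top-$k$ extreme contextual bandits with arm hierarchy. ICML, 2021.
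- G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

## A Regret Bounds (Proof of Theorem 5.1)

**Lower bound.** Take $z$ outside the exceptional set of Theorem 5.2. For every $w_t$ there are categories $X,X'$ such that $h_{\theta_z}(X)\ge h_{\theta_z}(X')+\eta/8$ while $X$ scores no higher than $X'$. Offer $|\mathcal C|-1$ copies of $X'$, followed by $X$. Then $X$ is not opened, and the round costs at least $\eta/8$. This proves (a). In the range of (b), we have $N^{-128/d}\ge e^{-128a}$ and $L(N)=O_a(L(T))$.

**Upper bound.** Algorithm 1 uses at most $d\rho+d^2\le2\sqrt T\le N$ features. We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011):

- with probability at least $1-1/T$, the ridge estimate is within $\beta$ of $\theta$ in the $V_t$-norm in every round;
- always, $\sum_tx_t^\top V_t^{-1}x_t\le2d\log(1+T)$.

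Projection onto the unit ball preserves the first property.

If $\lambda U(X_t)\ge1/2$, then $x_t^\top V_t^{-1}x_t\ge1/(2k\lambda)$. There are at most $4k\lambda d\log(1+T)=\tilde O_k(T^{3/4})$ such rounds.

In any other round,
$$S_{\hat\theta}(X_t^*)+\lambda U(X_t^*)<S_{\hat\theta}(X_t)+1/2.$$
By (2), this gives $h_{\hat\theta}(X_t^*)<\hat\theta\cdot x_t+\zeta$. It also gives $\lambda U(X_t^*)\le2\rho+1$, and the same bound holds for $X_t$. On the confidence event, every arm $x$ in either category therefore satisfies $|(\hat\theta-\theta)\cdot x|\le\zeta$. The round costs at most $3\zeta$, so $\mathbb ER(T)\le3\zeta T+\tilde O_k(T^{3/4})$. ∎

## B Ranking Lower Bound (Proof of Theorem 5.2)

Both lower bounds rest on the next lemma, which is proved in Appendix E.

**Lemma B.1.** *Let $G\subset\mathbb S$. For $z\in G$, suppose that $S_z(X)=\langle p(z),b(X)\rangle$ on test categories, where $\|p\|\le N^2$ and $\|b\|\le1$. Let $g_z:I\to[-N^2,N^2]$ be nondecreasing, with $g_z(M)-g_z(-M)\ge1$. Assume that all these objects are measurable, and that for all $i,j\in I$ and real $|y|\le J$,*
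$$\begin{aligned}\mathbb E_{\pi_{z,j,y}}S_z&\ge g_z(i)-\eta/16&&\text{if }i\le j+|y|-1,\\ \mathbb E_{\pi_{z,j,y}}S_z&\le g_z(i)+\eta/16&&\text{if }i\ge j+|y|+1.\end{aligned}\tag{3}$$
*Then $\sigma(G)<1/(2N)$.*

Let $G_0$ be the set of $z$ for which $\phi$ ranks $\theta_z$ at gap $\eta/8$, and let $G$ be its closure. Choose a finite $(\eta/16)$-net of $G$ inside $G_0$. Give each $z\in G$ the weight vector $w_z$ of a nearest net point, and put $S_z=\langle w_z,\phi\rangle$. Since $|H_z-H_{z'}|\le2\|z-z'\|$,
$$H_z(X)\ge H_z(X')+\eta/2\ \Longrightarrow\ S_z(X)>S_z(X').\tag{4}$$
By (1) and (4), the sequence $g_z(i)=S_z(Y_i)$ is increasing and satisfies (3) with no error term.

**Norm budget.** The margin requirement gives $g_z(M)-g_z(-M)\ge1$. Lemma B.1 applies with $p(z)=w_z$ and $b=\phi$.

**Dimension budget.** We first bound the range of the scores. Let $D_z=S_z(Y_M)-S_z(Y_{-M})>0$, and let $Z_v=\{[0,v]\}$, so that $H_z(Z_v)=z\cdot v$. Call $z\in G$ *steep* if
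$$S_z(Z_z)-S_z(Z_{-z})>ND_z.$$
If $|z\cdot v|\le1-4\tau$, then (4) places both scores $S_z(Z_{\pm v})$ between $S_z(Y_{-M})$ and $S_z(Y_M)$. They therefore differ by at most $D_z$.

Suppose that $z_1,\dots,z_{N+1}$ are steep and that $|z_r\cdot z_s|\le1-4\tau$ for $r\ne s$. The matrix
$$\big(\langle w_{z_r},\phi(Z_{z_s})-\phi(Z_{-z_s})\rangle\big)_{r,s}$$
is then strictly diagonally dominant, hence invertible. This is impossible, because its rank is at most $N$.

By taking a maximal such family, we cover the steep points by at most $N$ sets $\{z:|z\cdot z_r|>1-4\tau\}$. By (6) below, each set has measure at most $(8\tau)^{(d-2)/2}\le N^{-24}$. Remove these sets from $G$.

For each remaining $z$, (4) places the score of every test category between $S_z(Z_{-z})$ and $S_z(Z_z)$. Hence
$$\tilde S_z=(S_z-S_z(Y_0))/D_z$$
is bounded by $N$ on test categories. It still satisfies (4), and $\tilde S_z(Y_M)-\tilde S_z(Y_{-M})=1$.

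These finitely many functions span a space of dimension $r\le N$. Among them choose a basis $e_1,\dots,e_r$ of maximal absolute determinant, that is, a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, $\tilde S_z=\sum_lc_l(z)e_l$ with $|c_l(z)|\le1$. Apply Lemma B.1 with
$$b=N^{-3/2}(e_l)_l,\qquad p(z)=N^{3/2}(c_l(z))_l,\qquad g_z(i)=\tilde S_z(Y_i).$$
The original set $G$ thus has measure at most $1/(2N)+N^{-23}\le1/N$. ∎

## C I.I.D. Lower Bound (Proof of Theorem 5.4)

The definition of $\mu_z$ gives
$$\mu_z(Y_i)\ge\eta/8,\qquad\pi_{z,j,y}\le4|I|(2J+1)\mu_z\le\eta^{-2}\mu_z.\tag{5}$$
For $\|w\|\le N$, write $\bar S=2\langle w,\phi\rangle$. Call $(X,X')$ an *inversion* if
$$H_z(X)\ge H_z(X')+\eta/2\quad\text{and}\quad\bar S(X)<\bar S(X')-\eta/64.$$
Call $(z,w)$ *good* if $\|\bar S-H_z\|_{L^2(\mu_z)}\le1/32$ and inversions have probability at most $\eta^9$ under $\mu_z\otimes\mu_z$. We check that good pairs satisfy the hypotheses of Lemma B.1.

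Since $\eta^9<(\eta/8)^2$, no pair $(Y_i,Y_{i'})$ is an inversion. Hence $g_z(i)=\max_{i'\le i}\bar S(Y_{i'})$ lies in $[\bar S(Y_i),\bar S(Y_i)+\eta/64]$. The atoms $Y_{\pm M}$ have mass at least $1/4$, so $|\bar S-H_z|\le1/16$ at both. Thus
$$g_z(M)-g_z(-M)\ge5/4-1/8-\eta/64\ge1.$$

Let $i\le j+|y|-1$ and $\pi=\pi_{z,j,y}$. By (1) and (5), the event $\bar S(X)<\bar S(Y_i)-\eta/64$ has $\pi$-probability at most $8\eta^6$. Also $\|\bar S\|_{L^2(\mu_z)}\le2$, so (5) bounds both $\|\bar S\|_{L^2(\pi)}$ and $|\bar S(Y_i)|$ by $2/\eta$. Cauchy–Schwarz gives
$$\bar S(Y_i)-\mathbb E_\pi\bar S\le\frac\eta{64}+\frac4\eta\sqrt{8\eta^6}\le\frac\eta{32}.$$
This proves the first line of (3). Exchanging the roles of $X$ and $Y_i$ proves the second.

Good pairs form a Borel set. By the Jankov–von Neumann selection theorem, its projection $G\subset\mathbb S$ is measurable and admits a measurable choice $z\mapsto w_z$. Lemma B.1 gives $\sigma(G)<1/N$.

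Now let $z\notin G$, and let $S,w$ satisfy the two conditions of the theorem. Then $|2S-\bar S|\le\eta/128$, and so
$$\|\bar S-H_z\|_{L^2(\mu_z)}\le1/64+\eta/128\le1/32.$$
Since $(z,w)$ is not good, an inversion occurs with probability greater than $\eta^9$. On that event $S(X)<S(X')$, so $X$ is not opened and the regret is at least $\eta/4$. ∎

## D Ranking Upper Bound (Proof of Theorem 5.3)

**Lemma D.1.** *For $n\ge C_k$, there is a polynomial $\Pi$ of degree at most $q=(4k+10)n$ such that*
$$|\Pi(u)-e^{n\max_iu_i}|\le\frac{C_k}{\log n}\,e^{n\max_iu_i}\qquad\text{for all }u\in[-1,1]^k.$$

**Proof.** *Step 1: a polynomial kernel.* Put $\gamma=1/(2k)$ and $\ell=\frac\gamma{2\pi}\sum_{j\le n}1/j$. Take $n$ large enough that $\ell\ge1$. For real $y$, define
$$E(y)=\prod_{j=1}^n\Big(1+\frac{\mathrm i\gamma y}{2\pi j}\Big),\qquad K_0(y)=\Big(\frac{\operatorname{Im}E(y)}{\ell y}\Big)^4.$$
Then $K_0$ is a nonnegative polynomial of degree at most $4n$. The product formula for $\sinh$ gives $1\le|E(y)|^4\le e^{\gamma|y|}$.

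The phase of $E(y)$ is $\sum_j\arctan(\gamma y/(2\pi j))$. Its absolute value is at most $\ell|y|$, and it is at least $\pi\ell|y|/4$ when $|y|\le1/\ell$. Therefore
$$K_0(y)\le e^{\gamma|y|}\min\{1,(\ell y)^{-4}\}\ \text{ on }\mathbb R,\qquad K_0(y)\ge1/16\ \text{ for }|y|\le1/\ell.$$
In particular $\int_{-1}^1K_0\ge1/(8\ell)$. The normalized kernel $K=K_0/\int_{-1}^1K_0$ satisfies
$$\int_{-1}^1|y|K(y)\,dy\le\frac{32}\ell,\qquad\int_{|y|>1}K(y)e^{-\gamma|y|}\,dy\le\frac6{\ell^3}.$$

*Step 2: weighted approximation.* For nonempty $A\subset\{1,\dots,k\}$ and $v\in\mathbb R^A$, let $v_-$ be the negative part of $v$, and put
$$f_A(v)=\exp\Big(-\|v_-\|_\infty-\Big|\sum_iv_i\Big|\Big).$$
This function is 2-Lipschitz for $\|\cdot\|_1$. It is at most $e^{-\gamma\|v\|_1}$, because $\|v\|_1\le|\sum_iv_i|+2k\|v_-\|_\infty$. Hence the convolution $P_A=K^{\otimes A}*f_A$ is a polynomial of degree at most $4kn$.

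Split the convolution integral at the cube $[-1,1]^A$. Inside the cube use the Lipschitz bound. Outside it use $f_A(v-y)\le e^{\gamma\|v\|_1-\gamma\|y\|_1}$. This gives
$$|P_A(v)-f_A(v)|\le\frac{64k}\ell+\big((1+6\ell^{-3})^k-1\big)e^{\gamma\|v\|_1}\le\frac{C_k}{\log n}e^{\gamma\|v\|_1}.$$

*Step 3: inclusion–exclusion.* Let $\bar u_A$ be the mean of $(u_i)_{i\in A}$, and let $v_A=n(u_i-\bar u_A)_{i\in A}$. The coordinates of $v_A$ sum to zero, so
$$e^{n\max_iu_i}=\sum_A(-1)^{|A|+1}\min_{i\in A}e^{nu_i}=\sum_A(-1)^{|A|+1}e^{n\bar u_A}f_A(v_A).$$
For the same reason, $\gamma\|v_A\|_1$ is at most the largest coordinate of $v_A$. Hence $n\bar u_A+\gamma\|v_A\|_1\le n\max_iu_i$. Replacing each $f_A$ by $P_A$ therefore causes relative error at most $C_k/\log n$.

Finally, replace $e^{n\bar u_A}$ by its Taylor polynomial of degree $10n$, whose error is at most $e^{-12n}$. For large $n$ we have $|P_A(v_A)|\le2e^{2n}$, so the additional relative error is at most $2^{k+1}e^{-9n}$. ∎

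**Lemma D.2.** *For $n\ge C_k$, there are $\zeta=C_k/(n\log n)$ and $\rho=e^{C_kn}$ such that each of the following suffices to rank every $\theta$ at gap $\zeta$:*

*(i) norm budget $\rho$;*

*(ii) dimension budget $d\rho$, with scores bounded by $\rho$ and satisfying (2);*

*(iii) dimension budget $\binom{d+q}{d}$.*

**Proof.** Let $\epsilon=C_k/\log n\le1/4$ be the relative error in Lemma D.1, and use the score
$$S_\theta(X)=(e^n/\epsilon)\,\Pi(\theta\cdot x_1,\dots,\theta\cdot x_k).$$
A reward gap of $\zeta_0=4\epsilon/n$ gives a score difference of at least
$$\epsilon^{-1}\big((1-\epsilon)(1+4\epsilon)-(1+\epsilon)\big)\ge1.$$
The score is a polynomial of degree at most $q$ in $\theta$. Taking its coefficients as features proves (iii).

For (i), expand $\Pi$ in products of Chebyshev polynomials. There are at most $(q+1)^k$ terms, each with coefficient at most $2^{k+1}e^n$ in absolute value. The absolute monomial coefficients of each product sum to at most $3^q$. So the monomial coefficients $c_\alpha$ of $(e^n/\epsilon)\Pi$ satisfy $\Sigma:=\sum_\alpha|c_\alpha|\le e^{C_kn}$. Take
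$$\phi(X)=\bigoplus_\alpha\sqrt{|c_\alpha|/\Sigma}\,\bigotimes_ix_i^{\otimes\alpha_i},\qquad w_\theta=\bigoplus_\alpha\operatorname{sgn}(c_\alpha)\sqrt{|c_\alpha|\Sigma}\;\theta^{\otimes|\alpha|}.$$
Then $\|\phi\|\le1$, $\|w_\theta\|\le\Sigma$ and $S_\theta=\langle w_\theta,\phi\rangle$.

For (ii), round $\theta$ and all arms to a $\zeta_0$-net of the unit ball with at most $(3/\zeta_0)^d$ points. A gap of $5\zeta_0$ is still at least $\zeta_0$ after rounding. The Johnson–Lindenstrauss lemma maps any $m$ vectors to dimension $O(\delta^{-2}\log m)$ while changing each inner product by at most $\delta$ times the product of the norms. Apply it to the finitely many rounded $w_\theta$ and $\phi(X)$ with $\delta=1/(4\Sigma)$, and double the scores. Then (2) holds at gap $5\zeta_0$, and the scores are bounded by $2\Sigma+1$. The dimension is $O(\Sigma^2kd\log(3/\zeta_0))\le de^{C_kn}$. ∎

**Proof of Theorem 5.3.** Take $n=\lfloor c_k\log N\rfloor$ so that $\rho\le\sqrt N$. Part (i) gives the norm bound. Since $d\le\sqrt N$, part (ii) gives the dimension bound when $N^{1/d}<2e$.

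When $N^{1/d}\ge2e$, take $n=\lfloor c_kdN^{1/d}\rfloor$ in part (iii). For small enough $c_k$,
$$\binom{d+q}d\le\big(e(1+q/d)\big)^d\le N.$$
Since $dN^{1/(2d)}\ge\frac12\log N$, we have $n\log n\ge c_kN^{1/(2d)}L(N)$. ∎

## E Lemmas for the Lower Bounds

Let $t$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^{r+1}$. Then $1-t^2$ has density proportional to $u^{r/2-1}(1-u)^{-1/2}$. Substituting $u=\delta u'$ in its distribution function gives
$$\Pr(1-t^2\le\delta)\le\delta^{r/2}\qquad(0\le\delta\le1).\tag{6}$$

**Lemma E.1** (Averaged scores are almost analytic). *Let $p,b$ be square-integrable maps from $\mathbb S$ to a real Hilbert space, with $\|p\|_{L^2}\|b\|_{L^2}\le Q$. For uniform $z,v\in\mathbb S$, put*
$$f(s)=\mathbb E[\langle p(z),b(v)\rangle\mid z\cdot v=s].$$
*There is a holomorphic function $\tilde f$ on $|s|<\tau/4$ with $|\tilde f|\le Q$. For real $s$ in this disc, $\tilde f(s)$ is real and $|\tilde f(s)-f(s)|\le Q\tau^{(d-3)/2}$.*

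**Proof.** We use two classical formulas (Atkinson & Han, 2012, Chapter 2). The Funk–Hecke formula says that averaging over $\{v:z\cdot v=s\}$ multiplies spherical harmonics of degree $l$ by the normalized Gegenbauer polynomial $P_l(s)$. Laplace's formula says that
$$P_l(s)=\mathbb E\big(s+\mathrm it\sqrt{1-s^2}\big)^l,$$
where $t$ is as in (6) with $r=d-3$.

Let $c_l$ be the $L^2$ inner product of the degree-$l$ components of $p$ and $b$. By Cauchy–Schwarz, $\sum_l|c_l|\le Q$. So $\Psi(\omega)=\sum_lc_l\omega^l$ is bounded by $Q$ on the closed unit disc, and $f(s)=\mathbb E\,\Psi(s+\mathrm it\sqrt{1-s^2})$. Define
$$\tilde f(s)=\mathbb E\big[\Psi(s+\mathrm it\sqrt{1-s^2})\,\mathbf 1\{1-t^2>\tau\}\big].$$
For complex $|s|<\tau/4$, the argument of $\Psi$ has modulus at most $|s|+(1+|s|)(1-\tau/2)<1$. Hence $\tilde f$ is holomorphic and bounded by $Q$. It is real for real $s$ because $t$ is symmetric. The error bound follows from (6). ∎

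**Lemma E.2** (Corners at all levels force growth). *Let $J\ge100$ be an integer and let $\Lambda\ge1$. Let $g_{-3J}\le\dots\le g_{3J}$ lie in $[-\Lambda,\Lambda]$, with $g_1-g_0\ge1$. For each integer $|j|\le2J$, let $F_j$ be even, holomorphic near the disc $|y|\le J$, bounded by $\Lambda$ on that disc, and real for real $y$. Suppose that for real $|y|\le J$,*
$$\begin{aligned}F_j(y)&\ge g_i-\tfrac14&&\text{if }i\le j+|y|-1,\\ F_j(y)&\le g_i+\tfrac14&&\text{if }i\ge j+|y|+1.\end{aligned}$$
*Then $J/\log J\le200\log(2\Lambda)$.*

**Proof.** *Step 1: choose a level.* Put $\kappa=\log(2\Lambda)/J$ and $\Delta_i=g_{i+1}-g_i$. Let $j$ maximize $\Delta_ie^{-\kappa|i|}$. The maximum is at least 1, and $\Delta_j\le2\Lambda=e^{\kappa J}$. Hence
$$|j|\le J,\qquad\Delta_j\ge1,\qquad\Delta_i\le\Delta_je^{\kappa|i-j|}\ \text{ for all }i.$$

Let $\psi(y)=(F_{j-1}(y)-F_{j-1}(0))/\Delta_j$. Then $|\psi|\le e^{\kappa J}$ on the disc. Since $F_{j-1}(3)\ge g_{j+1}-\frac14$ and $F_{j-1}(0)\le g_j+\frac14$, we have $\psi(3)\ge\frac12$.

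For real $|y|\le J$, both $F_{j-1}(y)$ and $F_{j-1}(0)$ lie between $g_{j-2}-\frac14$ and $g_{j+\lceil|y|\rceil}+\frac14$. Summing the increments in this range gives
$$|\psi(y)|\le(|y|+4)e^{\kappa(|y|+2)}\le\sqrt2\,|y+4\mathrm i|\,e^{\kappa(|y|+2)}.\tag{7}$$

*Step 2: leave the real axis.* On the upper half-disc, consider the harmonic function
$$W(y)=\operatorname{Re}\Big[y+\frac{2\mathrm i}\pi y\log\frac yJ\Big]+\operatorname{Im}y.$$
It is continuous up to the boundary, and at $y=re^{\mathrm i\vartheta}$ it equals
$$r\Big[\Big(1-\frac{2\vartheta}\pi\Big)\cos\vartheta+\sin\vartheta+\frac2\pi\sin\vartheta\log\frac Jr\Big].$$
Thus $W(y)=|y|$ on the diameter, and $W\le r(2+\log(J/r))$ throughout. With $u=|1-2\vartheta/\pi|$, we have $|\cos\vartheta|\ge u$ and $\sin\vartheta\ge1-u$. So on the arc, $W\ge J(u^2+1-u)\ge3J/4$.

The function $\log|\psi(y)/(y+4\mathrm i)|-2\kappa W(y)$ is subharmonic on the half-disc. By (7) and the bound $|\psi|\le e^{\kappa J}$, it is at most $\log\sqrt2+2\kappa$ on the boundary, and hence everywhere. On the upper half of the circle $|y|=100$, this gives
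$$|\psi(y)|\le104\sqrt2\,e^{2\kappa+200\kappa(2+\log(J/100))}\le148\,e^{200\kappa\log J}.$$
Since $\psi$ is even, the bound holds on the whole circle.

*Step 3: use the double zero.* The function $\psi$ is even and vanishes at 0, so $\psi(y)/y^2$ is holomorphic. By the maximum principle,
$$\tfrac12\le\psi(3)\le\frac{9\cdot148}{10^4}\,e^{200\kappa\log J}.$$
Therefore $200\kappa\log J\ge1$, which is the claim. ∎

**Proof of Lemma B.1.** Suppose that $\sigma(G)\ge1/(2N)$. Then $\tilde p=p\,\mathbf 1_G/\sigma(G)$ has $L^2$ norm at most $N^2\sqrt{2N}\le N^3$. For each $j\in I$, apply Lemma E.1 to $\tilde p$ and $v\mapsto b(X_{j,v})$, obtaining $f_j$ and $\tilde f_j$. Since $(d-7)/2\ge d/16$, the approximation error is at most
$$N^3\tau^{(d-3)/2}\le N^3\tau^2\tau^{d/16}\le\tau^2/N=8J\eta/N\le\eta/16.$$

Let $\bar g(i)$ be the mean of $g_z(i)$ over $z\in G$. The corresponding mean of $\mathbb E_{\pi_{z,j,y}}S_z$ is $\mathbb E_\xi f_j(\eta(y+\xi)/\tau)$. Since $\bar g(M)-\bar g(-M)\ge1$ and $2M\le2/\eta$, some $j_0\in[-M,M-1]$ satisfies $\bar g(j_0+1)-\bar g(j_0)\ge\eta/2$. Define
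$$g_i=\frac2\eta\,\bar g(j_0+i),\qquad F_j(y)=\frac1\eta\sum_\pm\mathbb E_\xi\,\tilde f_{j_0+j}\Big(\frac{\eta(\pm y+\xi)}\tau\Big).$$

Each $F_j$ is even. It is holomorphic near $|y|\le J$, because $\eta(J+\frac12)/\tau<\tau/4$. Averaging (3) over $G$ and over $\pm y$ gives the inequalities of Lemma E.2, with error $\frac2\eta(\frac\eta{16}+\frac\eta{16})=\frac14$. All $g_i$ and $F_j$ are bounded by $\Lambda=2N^3/\eta$, and
$$2\Lambda=2048J\,N^{3+128/d}\le N^{20}.$$
Lemma E.2 now gives $J/\log J\le4000\log N$, which contradicts the choice of $J$. ∎
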